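\documentclass[aip,cha,10pt,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Stability map and irreversible voltage collapse in strongly coupled networks of third-order synchronous generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive the stability map of the third-order model on an arbitrary fixed connected network, with line losses, in the limit of large coupling strength $s$. The voltage subsystem is assumed stable, and shunt conductances are neglected. The transmissible power grows only as $\sqrt s$. On this scale a loaded grid has two equilibria with positive voltages inside an explicit ellipsoid and none outside, and angle disturbances that are large compared with $s^{-1/2}$ (modulo $\pi$) cause a permanent voltage collapse. For generic inertias we obtain the threshold of an oscillatory instability caused by losses and, below it, the limiting boundary of transient stability. For lossless grids we also prove a sharp bound on the transmissible power at every coupling strength.
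\end{abstract}

\maketitle

\begin{quotation}
Stronger coupling usually makes a network of oscillators easier to synchronize. For generators with dynamic voltages this is only partly true, because a strong line also drains the voltages of two machines whose angles disagree. This article works out the consequences for strongly coupled grids of any topology. All voltages follow one collective variable, which is depressed by the transmitted power and by the swinging of the rotors. Once it falls too low, synchrony is lost for good. Reinforcing the lines thus admits larger loads while shrinking the angle disturbances that the loaded grid survives.
\end{quotation}

\section{Introduction}

A theory of power grid stability should say for which injections a stable synchronous state exists, which disturbances it survives, and what happens otherwise. The third-order model \cite{Mach,Schm} is the simplest machine model in which these questions involve both rotor angles and voltages. Sharafutdinov \emph{et al.} \cite{Shar} characterized the linear stability of a given equilibrium of the lossless model and related it to the algebraic connectivity. They concluded that the voltage dynamics decides stability at high connectivity. They obtained a stability map in terms of the parameters alone for two identical machines, where the equilibria solve a quartic equation.

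Later work has treated local stability with losses or with more general devices \cite{Rydin,Nieh,Bacic}, again at a given operating point. Existence and uniqueness results for the static power flow equations are available on radial networks \cite{Simp,DMS} and within a convexity domain of the energy \cite{DLC}. The response to large disturbances has mainly been simulated. Voltage dynamics can turn a harmless disturbance into a loss of synchrony \cite{Schm}. In a fourth-order model, the basin boundary was found to coincide with the onset of large voltage excursions \cite{Auer}. Th\"umler, Zhang and Timme \cite{Thum} observed a collapse of two machines that persists after the overload is removed. They named losses and basin stability as the next problems.

Here we address these problems for large coupling strength $s$. The network is fixed, connected and otherwise arbitrary. The machines may all differ, and each satisfies the voltage stability condition of Ref.~\onlinecite{Shar}. Lines may be lossy, but there are no shunt conductances. For injections $P=\sqrt s\,p$ with $p\ne0$ we prove the following.
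\begin{itemize}
\item One quartic equation determines all equilibria with positive voltages. For lossless lines, or for generic inertias, $N-1$ explicit numbers decide their stability (Theorem~\ref{thm:map}).
\item For bounded initial voltages and frequencies, all but a fraction $O(s^{-(N-1)/2})$ of the initial angles lead to a permanent collapse (Theorem~\ref{thm:tube}).
\item For generic inertias, the response to the remaining small angle disturbances is governed by $N$ explicit equations that contain no $s$. If the operating point is stable, the stable manifold of a single saddle separates recovery from collapse (Theorem~\ref{thm:transient}). No energy function is needed, so losses are covered.
\end{itemize}
The scale $\sqrt s$ is dictated by an inequality that holds in lossless grids for all $s$ (Proposition~\ref{prop:cap}).

Our tools are invariant manifolds \cite{Fen} and averaging \cite{SVM}, together with global estimates specific to the model. Singular perturbations have long been used for power networks \cite{Chow,DB}. The force exerted by fast oscillations on a slow coordinate is familiar from mechanics \cite{RU}. Damping by the field winding \cite{dMC} and negative damping by resistance, known as hunting \cite{NP,RS}, are classical for one or two machines. We obtain their balance for each mode of a network.

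Section~\ref{sec:model} introduces the model and bounds the transmissible power. Section~\ref{sec:linear} reduces the dynamics and derives the stability map. Section~\ref{sec:routes} treats large disturbances, Section~\ref{sec:two} evaluates the map for two buses, and Section~\ref{sec:end} concludes.

\section{The third-order model and its equilibria}\label{sec:model}

Consider $N\ge2$ machines with angles $\delta_j$, frequencies $\omega_j$ and transient voltages $E_j$. The line susceptances are $B_{j\ell}=s\,b_{j\ell}$, where the weights $b_{j\ell}\ge0$ define a connected graph with Laplacian $L$. The nodal conductance matrix is $sG$, where $G$ is a Laplacian with nonnegative weights. The grid is lossless if $G=0$. The net shunt susceptances $\sum_\ell B_{j\ell}$ do not depend on $s$.

From the time constants $T_j$, the field voltages $E^f_j$ and the reactance differences $X_j-X_j'$, all positive, we form
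\[
\tau_j=\frac{T_j}{X_j-X_j'},\qquad f_j=\frac{E^f_j}{X_j-X_j'},\qquad \kappa_j=\frac1{X_j-X_j'}-\sum_\ell B_{j\ell}.
\]
We assume $\kappa_j>0$ throughout. This is the condition of Corollary~3 of Ref.~\onlinecite{Shar}, and it holds whenever the shunts are inductive or absent. Put
\[
z_j=E_je^{i\delta_j},\qquad Y=L+iG,\qquad w_j=e^{-i\delta_j}(Yz)_j .
\]
The equations of motion \cite{Schm,Rydin} are then
\begin{equation}\label{eq:model}
\dot\delta_j=\omega_j,\qquad
M_j\dot\omega_j=P_j-D_j\omega_j-P^{el}_j,\qquad
\tau_j\dot E_j=f_j-\kappa_jE_j-s\re w_j,
\end{equation}
with $P^{el}_j=sE_j\im w_j$ and $M_j,D_j>0$. The rotating frame is chosen such that $\sum_jP_j=0$.

States that differ by a global phase shift are identified. An equilibrium has constant voltages and a common constant frequency. It is \emph{physical} if all $E_j>0$. Along trajectories the signs of the $E_j$ are unrestricted. An equilibrium is called stable if it is linearly stable modulo the phase shift, and unstable otherwise.

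We write $M,D,\tau,\kappa$ for the diagonal matrices, a bar for the sum over all machines (so $\bar f=\sum_jf_j$), and $\circ$ for the entrywise product. The symbols $c,C$ denote positive constants that may change from line to line and never depend on $s$. Finally, let
\[
\|E\|^2=\sum_j\tau_jE_j^2,\qquad Q=s\,z^\dagger Lz .
\]

\begin{lemma}\label{lem:basic}
Along every solution, and for every angle difference $\theta=\delta_j-\delta_\ell$,
\begin{gather}
\tfrac12\tfrac{d}{dt}\|E\|^2=f^\top E-E^\top\kappa E-Q,\qquad Q\ge cs\|E\|^2\sin^2\theta,\label{eq:balance}\\
|P^{el}|\le C\sqrt{sQ}\,\|E\|,\qquad 0\le\one^\top P^{el}\le CQ.\label{eq:torque}
\end{gather}
In particular, solutions exist for all $t\ge0$, their voltages are bounded uniformly in $s$, and almost everywhere
\begin{equation}\label{eq:decay}
\tfrac{d}{dt}\|E\|\le C_1-cs\sin^2\theta\,\|E\| .
\end{equation}
\end{lemma}

\begin{proof}
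We have $\sum_jE_jw_j=z^\dagger Lz+iz^\dagger Gz$. This gives the identity in \eqref{eq:balance} and $\one^\top P^{el}=sz^\dagger Gz$. Let $m$ be the mean of the $z_j$ and $d=|z-m\one|$. Connectedness gives $Q\ge csd^2$, while $|Yz|\le Cd$ and $z^\dagger Gz\le Cd^2$. This proves \eqref{eq:torque}. Each line $\mathbb Re^{i\delta_j}$ passes within distance $d$ of $m$, so $|m\sin\theta|\le2d$. Since $|E|^2=N|m|^2+d^2$, we get $|E|^2\sin^2\theta\le(4N+1)d^2$, which completes \eqref{eq:balance}.
\end{proof}

The corresponding balance for the fourth powers of the voltages limits the transmissible power. A superscript $+$ denotes the pseudoinverse.

\begin{prop}[Transmission limit]\label{prop:cap}
Let $G=0$ and let $s>0$ be arbitrary. If \eqref{eq:model} has an equilibrium, or any solution with $\delta_j-\delta_\ell=o(t)$ for all $j,\ell$, then
\begin{equation}\label{eq:cap}
P^\top(sL)^+P\le\frac{27}{256}\sum_j\frac{f_j^4}{\kappa_j^3}.
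\end{equation}
\end{prop}

\begin{proof}
With $\theta=\delta_j-\delta_\ell$, the line $(j,\ell)$ contributes to $s\sum_jE_j^3\re w_j$ the amount $B_{j\ell}$ times
\[
E_j^4+E_\ell^4-(E_j^2+E_\ell^2)E_jE_\ell\cos\theta
=E_j^2E_\ell^2\sin^2\theta+\tfrac14|z_j-z_\ell|^4+\tfrac34(E_j^2-E_\ell^2)^2 .
\]
Its contribution is therefore at least $F_{j\ell}^2/B_{j\ell}$, where $F_{j\ell}=B_{j\ell}E_jE_\ell\sin\theta$ is the line flow. These flows have divergence $P^{el}$. Thomson's principle gives $\sum_{j<\ell}F_{j\ell}^2/B_{j\ell}\ge P^{el\top}(sL)^+P^{el}$. Hence
\[
\frac{d}{dt}\sum_j\frac{\tau_jE_j^4}4\le\sum_jE_j^3(f_j-\kappa_jE_j)-P^{el\top}(sL)^+P^{el},
\]
and the sum on the right is at most the right-hand side of \eqref{eq:cap}.

Both $E$ and $\omega$ are bounded. Summing the swing equations shows that $\sum_jD_j\delta_j$ is bounded, so all $\delta_j=o(t)$. The time average of $P^{el}$ thus tends to $P$. Averaging the last inequality and using convexity proves the claim.
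\end{proof}

With fixed voltages the transmissible power is proportional to $s$. By \eqref{eq:cap}, voltage dynamics reduces it to $O(\sqrt s)$. Except in Proposition~\ref{prop:trap}, we therefore put
\[
P=\sqrt s\,p\quad\text{with fixed }p\ne0,\qquad \eps=s^{-1/2}.
\]

\section{Reduction and linear stability analysis}\label{sec:linear}

Near synchrony we use the coordinates
\[
\delta=\eps x\ \ (\one^\top Mx=0),\qquad E=V\one+u\ \ (\one^\top\tau u=0),\qquad \Omega=\one^\top M\omega/\bar M .
\]
Let $W$ be the matrix determined by $LW=G$ and $\one^\top\tau W=0$, and put
\[
S=L+GL^+G,\qquad \Gamma=W^\top\tau W .
\]
Both matrices are positive semidefinite and annihilate $\one$, and $\one$ spans the kernel of $S$. Without losses, $S=L$ and $\Gamma=0$.

The differences $u$ between the voltages relax quickly and can be eliminated. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:slow}
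Let $\mathcal B$ be a bounded set of values $(x,\omega,V)$. For small $\eps$ there is a locally invariant manifold $u=\eps VWx+O(\eps^2)$ over a neighborhood of $\mathcal B$ on which
\begin{equation}\label{eq:slow}
\begin{aligned}
\dot x&=(\omega-\Omega\one)/\eps,\\
M\dot\omega&=(p-V^2Sx)/\eps-(D-V^2\Gamma)\omega+q(V,x)+O(\eps),\\
\bar\tau\dot V&=\bar f-\bar\kappa V-Vx^\top Sx+O(\eps).
\end{aligned}
\end{equation}
Here $q$ is a real polynomial of degree at most two in $x$, and the remainders are $O(\eps)$ together with their first derivatives.

Every solution with bounded initial voltages $E_0=V_0\one+u_0$ has a \emph{shadow}, that is, a solution on the manifold with the following properties as long as $(x,\omega,V)\in\mathcal B$. The distance between the two is $O(e^{-ct/\eps^2})$. Uniformly in $t$ and in the initial values, and up to errors $o(1)$ as $\eps\to0$, they agree in $x$ and $V$, differ by at most $\|u_0\|$ in $u$, and differ by at most $C\|E_0\|\|u_0\|$ in $\omega$. This constant $C$ does not depend on $\mathcal B$. The lemma holds for $f_j$ of either sign.
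\end{lemma}

The swing modes $\phi_1,\dots,\phi_{N-1}$ are defined by
\[
S\phi_k=\nu_k^2M\phi_k,\qquad \nu_k>0,
\]
and are taken orthonormal with respect to $M$.

\begin{defn}
The grid is \emph{nonresonant} if the $\nu_k$ are distinct and $\nu_k\ne\nu_\ell+\nu_m$ for all $k,\ell,m$.
\end{defn}

Every network is nonresonant for almost all inertias (Lemma~\ref{lem:generic}). The load enters through
\[
a_k=\phi_k^\top p/\nu_k,\qquad \rho=\sum_ka_k^2=p^\top S^+p .
\]
All results below are expressed in terms of the functions
\begin{equation}\label{eq:hg}
h(V)=\bar f-\bar\kappa V-\frac{\rho}{V^3},\qquad
g_k(V)=\phi_k^\top D\phi_k+\frac{4a_k^2}{\bar\tau V^4}-V^2\phi_k^\top\Gamma\phi_k,\qquad V>0 .
\end{equation}
The three terms of $g_k$ are the mechanical damping, the damping by the field windings, and the negative damping due to losses. Note that $g_k$ is nonincreasing. The oscillation of mode $k$ is measured by the amplitude
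\begin{equation}\label{eq:zeta}
\zeta_k=\frac{V\nu_k\,\phi_k^\top Mx-a_k/V-i\,\phi_k^\top M\omega}{\sqrt{2V}} .
\end{equation}
Substitution turns \eqref{eq:slow} into
\begin{equation}\label{eq:amp}
\begin{aligned}
\bar\tau\dot V&=h(V)-\sum_\ell\Big(|\zeta_\ell|^2+\re\zeta_\ell^2+\frac{2\sqrt2\,a_\ell}{V^{3/2}}\re\zeta_\ell\Big)+O(\eps),\\
\dot\zeta_k&=\frac{i\nu_kV}{\eps}\zeta_k+\dot V\Big(\frac{\zeta_k^*}{2V}+\frac{\sqrt2\,a_k}{V^{5/2}}\Big)
+\frac{i\,\phi_k^\top[(D-V^2\Gamma)\omega-q]}{\sqrt{2V}}+O(\eps),\\
\bar M\dot\Omega&=\one^\top(q-D\omega)+O(\eps),
\end{aligned}
\end{equation}
where $\omega=\Omega\one+i\sqrt{V/2}\,\sum_\ell(\zeta_\ell-\zeta_\ell^*)\phi_\ell$.

\begin{lemma}\label{lem:nf}
Let the grid be nonresonant. On compact subsets of $\{V>0\}$, a change of variables that is $O(\eps)$-close to the identity brings \eqref{eq:amp} to the form
\begin{equation}\label{eq:nf}
\begin{aligned}
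\bar\tau\dot V&=h(V)-\sum_\ell|\zeta_\ell|^2+O(\eps),\\
\dot\zeta_k&=\Big[\frac{i\nu_kV}\eps+i\chi_k(V)-\frac{g_k(V)}2-\frac{|\zeta_k|^2}{4\bar\tau V}\Big]\zeta_k+O(\eps),\\
\bar M\dot\Omega&=-\bar D\Omega+\psi(V,|\zeta_1|^2,\dots,|\zeta_{N-1}|^2)+O(\eps).
\end{aligned}
\end{equation}
The functions $\chi_k$ and $\psi$ are real and smooth. The remainders are $O(\eps)$ together with their first derivatives.
\end{lemma}

\begin{proof}
Assign the frequency $\nu_k$ to $\zeta_k$, $-\nu_k$ to $\zeta_k^*$, and $0$ to $V$ and $\Omega$. The terms of order one in \eqref{eq:amp} are monomials in $\zeta,\zeta^*,\Omega$ with coefficients depending on $V$. Suppose that such a term $m$, of frequency $\mu$, occurs in the equation for a variable of frequency $\mu_0\ne\mu$. Subtracting $\eps m/[iV(\mu-\mu_0)]$ from that variable removes the term, up to $O(\eps)$.

We do this first for $V$, which gives the first equation of \eqref{eq:nf}. Through the factor $V/\eps$, this step creates new terms of order one in $\dot\zeta_k$. Each is $\zeta_k$ times a monomial of nonzero frequency, so each is removable. We then transform $\zeta_k$ and $\Omega$, which creates no further terms of order one.

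By nonresonance, the terms of frequency $\nu_k$ in $\dot\zeta_k$ are the following.
\begin{itemize}
\item The term $-\zeta_k^2/(2\bar\tau)$ of $\dot V$, times $\zeta_k^*/(2V)$, gives $-|\zeta_k|^2\zeta_k/(4\bar\tau V)$.
\item The term $-\sqrt2a_k\zeta_k/(\bar\tau V^{3/2})$ of $\dot V$, times $\sqrt2a_k/V^{5/2}$, gives $-2a_k^2\zeta_k/(\bar\tau V^4)$.
\item The damping gives $-\frac12\phi_k^\top(D-V^2\Gamma)\phi_k\,\zeta_k$.
\item Since $q$ is a real polynomial of degree at most two in the $\re\zeta_\ell$, it gives a purely imaginary multiple of $\zeta_k$.
\end{itemize}
In $\dot\Omega$ only $\Omega$, constants and the $|\zeta_\ell|^2$ have frequency zero, because the $\nu_\ell$ are distinct.
\end{proof}

The zeros of the strictly concave function $h$ solve the quartic equation $V^3(\bar f-\bar\kappa V)=\rho$. Its left-hand side has the maximum
\[
\rho_c=\frac{27}{256}\,\frac{\bar f^4}{\bar\kappa^3}.
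\]
For $\rho<\rho_c$ there are two positive zeros $V_-<V_+$, with $h'(V_-)>0>h'(V_+)$.

\begin{thm}[Stability map]\label{thm:map}
For all sufficiently large $s$ the following holds.
\begin{itemize}
\item[I.] If $\rho>\rho_c$, there is no physical equilibrium. If $\rho<\rho_c$, there are exactly two, and their voltages tend to $V_+\one$ and $V_-\one$.
\item[II.] Let $\rho<\rho_c$, and let the grid be lossless or nonresonant. The lower equilibrium is unstable. The upper one is stable if $g_k(V_+)>0$ for all $k$, which always holds without losses. It is unstable if $g_k(V_+)<0$ for some $k$.
\end{itemize}
\end{thm}

\begin{proof}
I. At any equilibrium, \eqref{eq:balance} gives $\|E\|+Q\le C$. Since $\bar D\Omega=-\one^\top P^{el}$, the bounds \eqref{eq:torque} give $|\Omega|\le C$ and then $|p|\le C\eps+C\|E\|$. Thus $\|E\|\ge c$. From $Q\le C$ we obtain $z=m\one+O(\eps)$ with $|m|\ge c$. If all $E_j>0$, it follows that $x$ is bounded and $V\ge c$.

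By Lemma~\ref{lem:slow} the equilibrium lies on the invariant manifold. It is therefore a solution of $\omega=\Omega\one$ and
\[
V^2Sx-p=O(\eps),\qquad \bar f-\bar\kappa V-Vx^\top Sx=O(\eps),\qquad \bar D\Omega-\one^\top q=O(\eps).
\]
At $\eps=0$ the first equation determines $x$, the third determines $\Omega$, and the second becomes $h(V)=0$. Simple zeros of $h$ give nondegenerate solutions. Compactness and the implicit function theorem prove part I.

II. Let the grid be nonresonant. At an equilibrium of \eqref{eq:nf} we have $\zeta=O(\eps^2)$, and hence $\partial\dot\zeta_k/\partial V=O(\eps)$. In the variables $(V,\Omega,\zeta,\zeta^*)$, the diagonal entries of the Jacobian have the real parts
\[
h'(V_\pm)/\bar\tau,\qquad-\bar D/\bar M,\qquad-g_k(V_\pm)/2,
\]
up to $O(\eps)$. All other entries are $O(\eps)$, except for $\partial\dot\Omega/\partial V$. After multiplying $\Omega$ by $\sqrt\eps$, all off-diagonal entries are $O(\sqrt\eps)$. The claims follow from Gershgorin's theorem, including its count of the eigenvalues in disjoint groups of discs.

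Now let $G=0$. By Lemma~2 of Ref.~\onlinecite{Shar}, an equilibrium is stable if and only if the Hessian of $U=\frac12E^\top\kappa E-f^\top E+\frac12Q-P^\top\delta$ is positive definite modulo the phase shift. With $u=\eps v$, the function $U$ converges locally in $C^2$ to
\[
\tfrac12\bar\kappa V^2-\bar fV+\tfrac12v^\top Lv+\tfrac12V^2x^\top Lx-p^\top x .
\]
At the two critical points the Hessian of this limit is positive definite in $(v,x)$, with Schur complement $-h'(V_\pm)$.
\end{proof}

If all ratios $f_j/\kappa_j$ agree, then $\rho_c$ equals the right-hand side of \eqref{eq:cap}. In that case Proposition~\ref{prop:cap} is asymptotically sharp for every topology and every direction of $P$.

\section{Routes to instability}\label{sec:routes}

\subsection{Voltage collapse}

By \eqref{eq:decay}, two machines that slip against each other drain all voltages. Low voltages in turn produce too little torque to stop the slip. We first show that this state sustains itself even at a very small load.

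\begin{prop}\label{prop:trap}
Let $P$ be any injection vector with zero sum, and put
\[
\sigma=\max_j\frac{P_j}{D_j}-\min_j\frac{P_j}{D_j},\qquad \eta=(s\sigma^2)^{-1/3}.
\]
There are constants $C_0,C$, independent of $P$ and of $s\ge1$, with the following property. If $C_0s^{-1/8}\le\sigma\le s$, then every solution with $\|E(0)\|\le1/s$ and $|\omega_j(0)-P_j/D_j|\le\sigma/8$ for all $j$ satisfies
\[
\|E(t)\|\le C\eta,\qquad|\omega_j(t)-P_j/D_j|\le\sigma/4\qquad\text{for all }t\ge0 .
\]
In particular, for fixed $P\ne0$ and large $s$, an open set of states never synchronizes.
\end{prop}

\begin{proof}
Let $\theta$ be the angle between the two machines that define $\sigma$. As long as the frequency bound holds, $\sigma/2\le\dot\theta\le3\sigma/2$. By \eqref{eq:decay},
\[
\|E(t)\|\le\|E(0)\|\,e^{-cs\int_0^t\sin^2\theta}+C_1\int_0^te^{-cs\int_{t-\Delta}^t\sin^2\theta}\,d\Delta .
\]
By Lemma~\ref{lem:rot}, the inner integral in the last term is at least $c\Delta[\min(1,\sigma^2\Delta^2)+\sin^2\theta(t)]$. Since $1/s\le\eta$, this yields
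\[
\|E(t)\|\le C\min\Big(\eta,\frac1{s\sin^2\theta(t)}\Big).
\]
The time integral of this bound over one half turn of $\theta$ is at most $C\sigma^{-1}\sqrt{\eta/s}=C\eta^2$. On any interval $I$ of length at most one we thus have $\int_I\|E\|\le C(1+\sigma)\eta^2$. By \eqref{eq:balance}, the same bound holds for $\int_IQ$. Now \eqref{eq:torque} and the Cauchy--Schwarz inequality give
\[
\int_I|P^{el}|\le C(1+\sigma)\sqrt s\,\eta^{5/2}=C(1+\sigma)\eta/\sigma .
\]
Integrating the swing equation, we find
\[
|\omega_j(t)-P_j/D_j|\le\tfrac\sigma8\,e^{-D_jt/M_j}+C(1+\sigma)\eta/\sigma .
\]
The last term equals $C\sigma[(s\sigma^8)^{-1/3}+(s\sigma^5)^{-1/3}]$, which is below $\sigma/16$ if $C_0$ is large. The frequency bound can therefore never fail.
\end{proof}

We return to $P=\sqrt s\,p$. We say that a solution \emph{collapses} if
\[
\limsup_{t\to\infty}\Big(\|E\|+\max_j|\omega_j-P_j/D_j|\Big)\le Cs^{-2/3},
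\]
where $C$ is the constant obtained in the next lemma. In a collapsed grid the voltages are almost zero, and each machine rotates almost as if it were disconnected.

\begin{lemma}[Point of no return]\label{lem:noreturn}
There is an $\eta_0>0$ such that, for all large $s$, every solution that reaches a state with $\|E\|\le\eta_0$ and $|\omega|\le\eta_0^2\sqrt s$ collapses.
\end{lemma}

\begin{proof}
Let this state be reached at $t=0$. The constants below do not depend on $\eta_0$. Let $t_*\le\infty$ be the first time at which $\|E\|=2\eta_0$, and put $t_0=\eta_0/(2C_1)$. Then $t_*\ge2t_0$ by \eqref{eq:decay}. On every interval $I\subset[0,t_*]$ of length $t_0$, Lemma~\ref{lem:basic} gives
\[
\int_IQ\le C\eta_0^2,\qquad\int_I|P^{el}|\le C\sqrt s\,\eta_0^{3/2}\,t_0 .
\]
For $t_0\le t\le t_*$, we cover $[0,t]$ by such intervals and integrate the swing equation. Including the initial frequency, we obtain
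\[
\Big|\omega_j(t)-\frac{\sqrt s\,p_j}{D_j}\big(1-e^{-D_jt/M_j}\big)\Big|\le C\eta_0\sqrt s\,\min(t,1).
\]
Choose machines with $p_j>0>p_\ell$ and let $\theta=\delta_j-\delta_\ell$. For small $\eta_0$,
\begin{equation}\label{eq:slip}
c\sqrt s\min(t,1)\le\dot\theta\le C\sqrt s\min(t,1),\qquad t_0\le t\le t_* .
\end{equation}
Suppose that $t_*$ is finite. Applying \eqref{eq:decay} and Lemma~\ref{lem:rot} on $[t_*-s^{-1/4},t_*]$ gives
\[
\|E(t_*)\|\le2\eta_0e^{-cs^{3/4}}+C_1s^{-1/4}<2\eta_0
\]
for large $s$, a contradiction. Hence \eqref{eq:slip} holds for all $t\ge t_0$.

The estimates in the proof of Proposition~\ref{prop:trap} now apply from $t=1$ onward, with $\sigma$ of order $\sqrt s$ and $\eta$ of order $s^{-2/3}$. The terms containing initial values decay as $t\to\infty$, and the remaining terms are $O(s^{-2/3})$.
\end{proof}

\begin{thm}[Almost all angle disturbances cause collapse]\label{thm:tube}
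For every $R$ there is an $A$ such that, for all large $s$, every solution with
\[
\|E(0)\|\le R,\qquad|\omega(0)|\le R,\qquad\max_{j,\ell}|\sin(\delta_j(0)-\delta_\ell(0))|>A/\sqrt s
\]
collapses. The initial angles that avoid collapse thus fill a fraction $O(s^{-(N-1)/2})$ of the torus. Nonresonance is not required.
\end{thm}

\begin{proof}
Constants may depend on $R$, but not on $A$. Put $\xi(t)=\eps^{-1}\max_{j,\ell}|\sin(\delta_j-\delta_\ell)|$. Lemma~\ref{lem:basic} gives $\|E\|\le C$ and $\int_0^1Q\le C$, and hence $|\omega(t)|\le C+C\sqrt{st}$ for $t\le1$. So there is a $t_1\in(0,\frac12)$, independent of $s$, with $|\omega|\le\eta_0^2\sqrt s$ on $[0,2t_1]$. Suppose that the solution does not collapse. Then $\|E\|>\eta_0$ on $[0,2t_1]$ by Lemma~\ref{lem:noreturn}, and \eqref{eq:balance} gives $\xi^2\le CQ$ there.

(1) We find a time $t_2\le t_1$ at which $\xi+|\omega|\le C_2$. Divide $[0,t_1]$ into intervals $I$ of length between $\eps/2$ and $\eps$, and let $Q_I$ be the mean of $Q$ on $I$. By \eqref{eq:torque}, each $\omega_j$ varies on $I$ by at most $m_I=C(1+\sqrt{Q_I})$.

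Suppose that $|\omega_j-\omega_\ell|$ takes a value $\sigma>4m_I$ in $I$. Then it stays between $\sigma/2$ and $3\sigma/2$ on $I$. Since $\sigma\eps\le C$, Lemma~\ref{lem:rot} shows that the mean of $\xi^2$ on $I$ is at least $c\sigma^2$. Hence $\sigma^2\le CQ_I$. In either case $|\omega_j-\omega_\ell|^2\le C(1+Q_I)$ on $I$, so that $\int_0^{t_1}|\omega-\Omega\one|^2\le C$. The equation
\[
\bar M\dot\Omega=-\bar D\Omega-\one^\top D(\omega-\Omega\one)-\one^\top P^{el}
\]
and \eqref{eq:torque} then give $|\Omega|\le C$. Thus $\int_0^{t_1}(\xi^2+|\omega|^2)\le C$, and $t_2$ exists.

(2) We propagate this bound backward in time. Let $\xi(0)>A>C_2$, and let $t_3$ be the last time before $t_2$ at which $\xi+|\omega|=A$. On $[t_3,t_2]$ all angles agree modulo $\pi$ up to $O(A\eps)$. The equations \eqref{eq:model} are invariant under $(E_j,\delta_j,f_j)\mapsto(-E_j,\delta_j+\pi,-f_j)$ for each $j$. After applying this to some of the machines, $|x|$ is comparable to $\xi$ on $[t_3,t_2]$, and Lemma~\ref{lem:slow} applies.

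On this interval $|V|\ge\eta_0/(2\sqrt{\bar\tau})$. Otherwise that lemma would give $\|E\|\le\eta_0$ a time $\eps^{3/2}$ later. Applying the symmetry to all machines if necessary, we may take $V>0$.

Consider $\mathcal H=1+\Omega^2+\sum_k|\zeta_k|^2$ along the shadow that starts at $t_3$. It is comparable to $1+|x|^2+|\omega|^2$. The terms of order $1/\eps$ in \eqref{eq:amp} do not change $\mathcal H$, and $|\dot V|+|q|\le C(1+|x|^2)$. Once $\eps$ is small in terms of $A$, it follows that
\[
|\dot{\mathcal H}|\le C(1+|x|^2)\,\mathcal H .
\]
As $\int_{t_3}^{t_2}|x|^2\le C$, Gronwall's inequality gives $\mathcal H(t_3)\le C\mathcal H(t_2)$. The solution and its shadow differ by at most $C$. Hence $A\le C(1+C_2)$, which is false for large $A$.
\end{proof}

\subsection{Transient stability}

We now consider angle disturbances of order $s^{-1/2}$ around alignment, combined with frequency disturbances of order one. According to \eqref{eq:nf}, the collective voltage and the mode actions $J_k=|\zeta_k|^2$ obey, up to $O(\eps)$, the closed system
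\begin{equation}\label{eq:red}
\boxed{\;\bar\tau\dot V=h(V)-\sum_kJ_k,\qquad
\dot J_k=-\Big(g_k(V)+\frac{J_k}{2\bar\tau V}\Big)J_k .\;}
\end{equation}
Swinging rotors thus act as an additional load on the voltage.

\begin{thm}[Boundary of transient stability]\label{thm:transient}
Let the grid be nonresonant. Fix $x_0$, $\omega_0$ and $V_0>0$, and start \eqref{eq:model} at $\delta=x_0/\sqrt s$, $\omega=\omega_0$, $E=V_0\one$. Let $(V,J)$ solve \eqref{eq:red} with $V(0)=V_0$ and with $J_k(0)=|\zeta_k|^2$ given by \eqref{eq:zeta}.
\begin{itemize}
\item[I.] As $s\to\infty$, $E_j(t)\to V(t)$ and $|\zeta_k(t)|^2\to J_k(t)$, uniformly on every interval $[0,t_1]$ on which $V>0$.
\item[II.] If $V$ reaches zero, the solution collapses for all large $s$. This always happens if $\rho>\rho_c$.
\item[III.] Let $\rho<\rho_c$ and $g_k(V_+)>0$ for all $k$. If $(V,J)\to(V_+,0)$, then for all large $s$ the solution converges to the upper equilibrium as $t\to\infty$. If neither this case nor case II occurs, then $(V,J)$ lies on the stable manifold of the saddle $(V_-,0)$, which has codimension one.
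\end{itemize}
The conclusions of collapse in II and convergence in III hold on a neighborhood of $(x_0,\omega_0,V_0\one)$ that does not depend on $s$.
\end{thm}

\begin{proof}
I. By Lemma~\ref{lem:slow}, the solution stays $o(1)$-close to its shadow. In the variables of Lemma~\ref{lem:nf}, the quantities $V$, $|\zeta_k|^2$ and $\Omega$ of the shadow satisfy \eqref{eq:red} and the last equation of \eqref{eq:nf}, up to $O(\eps)$. Gronwall's inequality gives the claim.

II. Choose a time $t>0$ with $0<V(t)<\eta_0/(2\sqrt{\bar\tau})$. For large $s$ we have $\|E(t)\|\le\eta_0$, and $\omega(t)$ is bounded. Lemma~\ref{lem:noreturn} applies. Solutions of \eqref{eq:red} exist as long as $V>0$, because $V$ is bounded above and $\dot J_k\le CJ_k$. If $\rho>\rho_c$, then $\bar\tau\dot V\le\max h<0$, so $V$ reaches zero.

III. Let $(V^\circ,\Omega^\circ,\zeta^\circ)$ be the upper equilibrium of \eqref{eq:nf}. For a small constant $\alpha>0$ put
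\[
\mathcal L=(V-V^\circ)^2+\alpha(\Omega-\Omega^\circ)^2+|\zeta-\zeta^\circ|^2 .
\]
The only large term in the equation for $\zeta_k-\zeta_k^\circ$ is
\[
\frac{i\nu_k}\eps(V\zeta_k-V^\circ\zeta_k^\circ)=\frac{i\nu_kV}\eps(\zeta_k-\zeta_k^\circ)+\frac{i\nu_k\zeta^\circ_k}\eps(V-V^\circ).
\]
Its first part does not change $\mathcal L$. Its second part is $O(\eps)|V-V^\circ|$, since $\zeta^\circ=O(\eps^2)$. The remainders in \eqref{eq:nf} have Lipschitz constants $O(\eps)$. Because $h'(V_+)<0$ and $g_k(V_+)>0$, we obtain $\dot{\mathcal L}\le-c\mathcal L$ in a ball whose radius does not depend on $\eps$. If $(V,J)\to(V_+,0)$, the argument for part I shows that the shadow enters this ball at a time independent of $s$. The shadow then converges, and so does the solution.

It remains to classify the solutions of \eqref{eq:red}. If $V<V_-$ at some time, then $\bar\tau\dot V\le h(V)$ drives $V$ to zero in finite time. Otherwise $V\ge V_-$ for all times, and the same inequality gives $\limsup V\le V_+$. As $g_k$ is nonincreasing, $g_k(V)\ge c$ eventually, so $J\to0$. At late times $V$ can therefore cross any given level with $h\ne0$ in only one direction. Hence $V$ converges, necessarily to $V_+$ or $V_-$. The point $(V_-,0)$ has one positive eigenvalue $h'(V_-)/\bar\tau$ and the negative eigenvalues $-g_k(V_-)$.

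Finally, the proofs of collapse and convergence use only that the shadow reaches an open set at a fixed time. By Lemma~\ref{lem:slow} and continuous dependence in \eqref{eq:red}, this persists for nearby initial values.
\end{proof}

Under the hypotheses of part III, the order $s^{-(N-1)/2}$ in Theorem~\ref{thm:tube} is thus attained when $R$ is large enough. In case II the modes perform a number of swings of order $\sqrt s$ while the voltage decays, and the angle differences remain $O(s^{-1/2})$ as long as $V$ is bounded away from zero. The voltage fails first, and the rotors fall out of step afterwards. A test of the first swing would miss this instability.

\subsection{Oscillatory instability}

Without losses all oscillatory modes are damped \cite{Shar}. With losses, $g_k(V_+)$ can be negative. This threshold depends on the time constants $T_j$, which do not enter the equilibrium equations, so no criterion built from those equations alone can locate it. The growing oscillation lowers $V$ and thereby increases $g_k$, which allows it to saturate.

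\begin{corr}[Hunting]\label{cor:hunt}
Let the grid be nonresonant, with $\rho<\rho_c$ and $g_k(V_+)<0$ for some $k$. Suppose that $\hat V>0$ satisfies
\[
h(\hat V)=\sum_k\hat J_k,\qquad\hat J_k=2\bar\tau\hat V\max(-g_k(\hat V),0),
\]
with $h'(\hat V)<0$ and all $g_k(\hat V)\ne0$. Then $\hat J\ne0$, and $(\hat V,\hat J)$ is an exponentially stable equilibrium of \eqref{eq:red}. For initial values in its basin, the convergence in Theorem~\ref{thm:transient}.I is uniform on $[0,\infty)$. For large $s$ the machines then oscillate forever without slipping.
\end{corr}

\begin{proof}
If $\hat J=0$, then $\hat V=V_+$, which contradicts $g_k(V_+)<0$. Linearize \eqref{eq:red} at $(\hat V,\hat J)$, with perturbations $v$ and $y_k$. A mode with $\hat J_k=0$ obeys $\dot y_k=-g_k(\hat V)y_k$ and decays. The remaining block is
\[
\bar\tau\dot v=h'(\hat V)v-\sum_ky_k,\qquad\dot y_k=c_kv-\frac{\hat J_k}{2\bar\tau\hat V}\,y_k,
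\]
where $c_k>0$ because $g_k'\le0$. The form $\bar\tau v^2+\sum_ky_k^2/c_k$ decreases strictly, which proves exponential stability. The errors $O(\eps)$ in \eqref{eq:nf} therefore do not accumulate near $(\hat V,\hat J)$. The last equation of \eqref{eq:nf} keeps $\Omega$ bounded, so Lemmas~\ref{lem:slow} and \ref{lem:nf} apply for all times.
\end{proof}

Such a $\hat V$ exists just after a single $g_k(V_+)$ has changed sign. Indeed, near $V_+$ the function $h$ decreases through zero, while $\sum_k\hat J_k$ is small and nondecreasing in $\hat V$.

\section{Stability map of the two-bus system with losses}\label{sec:two}

Two machines are always nonresonant. Let them be identical, without shunts, and joined by a line with $b_{12}=1$ and $G=rL$. Then $r$ is the ratio of the resistance to the reactance $X_L=1/[s(1+r^2)]$ of the line, and $\rho=X_LP_1^2$. The quartic equation becomes
\[
2V^3(E^f-V)=(X-X')X_LP_1^2 .
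\]
By Theorem~\ref{thm:map}, the limiting region of stable operation is given by
\[
(X-X')X_LP_1^2<\frac{27}{128}(E^f)^4,\qquad
D+\frac{4M(E^f-V_+)}{TV_+}>\frac{r^2TV_+^2}{X-X'} .
\]
At the first boundary the two equilibria merge at $V=\frac34E^f$. The angle between the machines tends to zero, and each of the two subsystems is stable on its own. This is a mixed instability in the sense of Ref.~\onlinecite{Shar}.

The second condition is hardest to meet at light load. If $D(X-X')<r^2T(E^f)^2$, the weakly loaded grid is unstable. As an example, take the machine data $D=0.2$, $T=2$ and $M=E^f=X-X'=1$ of Ref.~\onlinecite{Shar}, together with $r=\frac12$. The second condition then requires $V_+<0.905$, to three digits. In the limit, the equilibrium is stable only between about $82\%$ and $100\%$ of the maximal transmissible power.

\section{Conclusion and Outlook}\label{sec:end}

At strong coupling, the two-bus picture of a stable and an unstable state merging at a critical load extends to every connected lossless network. For the existence of equilibria, the topology and the losses enter only through the number $p^\top S^+p$. For nonresonant grids, the system \eqref{eq:red} also gives the onset of hunting and, when the operating point is stable, the boundary between recovery and collapse. High connectivity does not bring global stability. It creates a collapsed state even at small loads, and at loads of order $\sqrt s$ this state attracts almost all angle disturbances.

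Apart from Propositions~\ref{prop:cap} and \ref{prop:trap}, the results are asymptotic for a fixed network, and we give no explicit value of $s$ beyond which they apply. The transient reactances limit the coupling of real machines, so quantitative error bounds would be valuable. The reduced dynamics of resonant grids and the global dynamics beyond the hunting threshold remain open. So does the effect of voltage regulators and of the additional windings in higher-order models.

\appendix*
\section{Technical results}

We use Fenichel's theorem (Ref.~\onlinecite{Fen}, Theorem~9.1) in the following form. Let a vector field depend smoothly on $\eps$. Suppose that at $\eps=0$ it has a manifold of equilibria whose transverse eigenvalues all have negative real part. Then each compact part of this manifold persists for small $\eps$ as a locally invariant manifold, with any prescribed finite smoothness jointly in the state and $\eps$. Each nearby solution approaches a solution on the manifold at a uniform exponential rate, as long as the latter stays in the compact part. The initial point of the latter depends continuously on the given initial point and on $\eps$.

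\begin{proof}[Proof of Lemma~\ref{lem:slow}]
With a prime denoting the derivative in the time $t/\eps^2$,
\[
x'=\eps(\omega-\Omega\one),\quad M\omega'=\eps p-\eps^2D\omega-E\circ\im w,\quad\tau E'=\eps^2(f-\kappa E)-\re w .
\]
This field is smooth in $\eps$. At $\eps=0$ it reads $x'=0$, $M\omega'=-E\circ Gu$ and $\tau E'=-Lu$. Here $x$ and $V$ are constant, $\|u\|$ decreases exponentially, and $\omega$ changes in total by at most $C\|E_0\|\|u_0\|$. Fenichel's theorem applies to a large compact part of $\{u=0\}$.

Bounded initial values reach the neighborhood covered by the theorem after a bounded fast time. On bounded fast time intervals, solutions converge uniformly to those for $\eps=0$, and solutions on the manifold move by $O(\eps)$. At later times the exponential estimate applies. This gives all statements about the shadow.

On the manifold, write $u=\eps u_1+\eps^2u_2+O(\eps^3)$ and $w=\eps w^{(1)}+\eps^2w^{(2)}+O(\eps^3)$. Then
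\[
w^{(1)}=Y(u_1+iVx),\qquad w^{(2)}=Y\big(u_2+ix\circ u_1-\tfrac12Vx\circ x\big)-ix\circ w^{(1)} .
\]
We have $x',\omega'=O(\eps)$. Also $V'=O(\eps^2)$, because $\one^\top Y=0$. Hence $u'=O(\eps^2)$, and the voltage equation at order $\eps$ reads $Lu_1=VGx$. It follows that $u_1=VWx$ and $w^{(1)}=iVSx$.

Since $W\one=0$, the voltage equation at order $\eps^2$ is
\[
\tau(\dot V\one+VW\omega)=f-V\kappa\one-\re w^{(2)},
\]
where $\dot V$ stands for its leading term. Summing the components gives the last equation of \eqref{eq:slow}. Inserting it back gives $Lu_2=-V\tau W\omega+\cdots$. Here and below, the dots denote polynomials in $(V,x)$ of degree at most two in $x$. Since $W$ differs from $L^+G$ by a matrix with constant columns and $\one^\top\tau W=0$, we have $GL^+\tau W=\Gamma$. Thus $\im w^{(2)}=Gu_2+\cdots=-V\Gamma\omega+\cdots$, and
\[
P^{el}=\eps^{-2}E\circ\im w=\eps^{-1}V^2Sx-V^2\Gamma\omega+\cdots+O(\eps).
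\]
This is the second equation of \eqref{eq:slow}. The bounds on the derivatives of the remainders follow from Taylor's theorem and the joint smoothness of the manifold.
\end{proof}

\begin{lemma}\label{lem:generic}
For fixed $L$ and $G$, the resonant inertias lie in a proper algebraic subset.
\end{lemma}

\begin{proof}
Multiply all factors $\nu_k\pm\nu_\ell\pm\nu_m$ and all factors $\nu_k^2-\nu_\ell^2$ with $k\ne\ell$. The product vanishes exactly at resonance. It is a symmetric polynomial in the $\nu_k^2$, and hence a polynomial in the $M_j^{-1}$.

To see that it is not identically zero, put $M_j^{-1}=y^j$ and let $y\downarrow0$. All proper principal minors of $S$ are positive. The $k$th elementary symmetric function of the $\nu_\ell^2$ is therefore of exact order $y^{1+\dots+k}$. In decreasing order, $\nu_k^2$ is then of exact order $y^k$. For small $y$, consecutive frequencies differ by a factor larger than two, which excludes resonance.
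\end{proof}

\begin{lemma}\label{lem:rot}
If $0<\sigma\le|\dot\theta|\le K\sigma$ on an interval $I$, then, with an absolute constant $c$,
\[
\int_I\sin^2\theta\,dt\ge\frac cK\,|I|\Big(\min(1,\sigma^2|I|^2)+\max_I\sin^2\theta\Big).
\]
\end{lemma}

\begin{proof}
The image $\theta(I)$ is an interval of length $d\ge\sigma|I|$. If $m$ is its midpoint, the mean of $\sin^2$ over it equals
\[
\frac12\Big(1-\frac{\sin d}d\Big)+\frac{\sin d}d\,\sin^2m .
\]
This is at least $c$ for $d\ge1$, and at least $c(d^2+\sin^2m)$ for $d\le1$. In both cases it is at least $c(\min(1,d^2)+\max_I\sin^2\theta)$. The claim follows from $dt\ge|d\theta|/(K\sigma)$.
\end{proof}

\end{document}
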